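# The memory threshold for global convergence of the infinitely many times repeated BNS update

Claude

*Autonomous unpublished manuscript*

**Abstract:**

Vlček and Lukšan showed that the limited-memory BNS (L-BFGS) update with $m$ stored pairs can be repeated infinitely many times if a certain matrix has spectral radius less than one. Their global convergence theorem requires further tests, which keep this radius away from one. We determine the values of $m$ for which the tests can be dropped. For uniformly convex functions with bounded Hessian, the method without them converges for $m=2$ with Wolfe line searches and for $m\le3$ with exact line searches. Both bounds are sharp. For every $m\ge3$ and every dimension $N\ge m$, we construct a $C^\infty$ function, with Hessian arbitrarily close to the identity, and a starting point from which the method converges to a nonstationary point. All updates exist and are positive definite. All stepsizes equal one and satisfy the strong Wolfe conditions, and for $m\ge4$ they are exact. The same thresholds hold if arbitrary finite numbers of repetitions are allowed.

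**Keywords:**
Unconstrained minimization, limited-memory methods, the repeated BFGS update, global convergence, counterexample

## 1 Introduction

We consider the problem

$$\min f(x):\ x\in\mathbb R^N,$$

where $f$ is uniformly convex and has bounded second derivatives. The L-BFGS method [8], or equivalently its BNS form [3], converges for every such function and every number $m$ of stored pairs.

Al-Baali [1, 2] proposed applying some of the stored updates more than once. Vlček and Lukšan [12] passed to the limit. The infinitely many times repeated BNS update exists if $\varrho(C)<1$ for a matrix $C$ of order $m$, defined in Section 2, and it can be computed from a small Lyapunov equation. Theorem 7.1 in [12] gives global convergence of an algorithm which accepts this limit only after further tests. One of them implies $\varrho(C)\le\rho$ with a fixed $\rho<1$, and is introduced there for the sake of the proof. Since the limit is positive definite without any further test, it is natural to ask whether $\varrho(C)<1$ alone is enough.

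We show that the answer depends on $m$. In Section 3 we extend the limit update smoothly to the case when the stored steps span a hyperplane. In Section 4 we use this extension to construct steps which pass from one hyperplane to another, while the gradient stays almost normal to them. In Section 5 we realize these steps by a nearly quadratic function. The method then fails for every $m\ge3$ with Wolfe line searches and for every $m\ge4$ with exact line searches, in every dimension $N\ge m$. This includes the value $m=5$ used in the experiments of [12]. In Section 6 we prove global convergence for the remaining values of $m$.

The danger of nearly dependent steps in block updates is well known, see e.g. [5], but we know of no earlier counterexample for repeated updates. The closest examples concern other methods. Those for the BFGS method in [4, 9] are nonconvex. The example for the DFP method in [7] is uniformly convex, but it uses inexact line searches and a Hessian which is not Lipschitz continuous. Anderson acceleration with memory at least two can diverge on smooth, nearly quadratic functions [11], but there no line search is used. As in [4, 6, 7, 9], we prescribe the iterations first and interpolate afterwards. Our interpolation is a variant of the cutoff constructions in [6, 7].

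We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm, $\varrho(\cdot)$ for the spectral radius and $\Pi|_{\mathcal P}$ for the restriction of a matrix $\Pi$ to an invariant subspace $\mathcal P$.

## 2 The repeated BNS update

**Assumption 2.1.** *The function $f$ is twice continuously differentiable, and all eigenvalues of $\nabla^2f(x)$, $x\in\mathbb R^N$, lie in an interval $[\underline G,\overline G]\subset(0,\infty)$.*

We denote $g_k=\nabla f(x_k)$, $s_k=x_{k+1}-x_k=-t_kH_kg_k$, $y_k=g_{k+1}-g_k$ and $b_k=s_k^Ty_k$. The stepsize $t_k>0$ is either exact, i.e. $g_{k+1}^Ts_k=0$, or satisfies the Wolfe conditions

$$f(x_{k+1})-f(x_k)\le\varepsilon_1g_k^Ts_k,\qquad g_{k+1}^Ts_k\ge\varepsilon_2g_k^Ts_k,\tag{2.1}$$

where $0<\varepsilon_1<1/2$, $\varepsilon_1<\varepsilon_2<1$. The strong Wolfe conditions also require $|g_{k+1}^Ts_k|\le\varepsilon_2|g_k^Ts_k|$.

The BFGS update with a pair $(s_i,y_i)$, $b_i>0$, is

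$$H\mapsto P_iHP_i^T+s_is_i^T/b_i,\qquad P_i=I-s_iy_i^T/b_i .$$

It does not change if $s_i$ and $y_i$ are multiplied by the same nonzero number. Every subspace containing $s_i$ is invariant under $P_i$.

A *window* is a list of consecutive pairs with $b_i>0$, stored as the columns of matrices $S,Y$. Let $A=S^TY$, let $D$ be its diagonal and $R$ its upper triangular part including the diagonal, and let $C=AR^{-1}-I$. One sweep of BFGS updates through the window, oldest pair first, is the BNS update [3]

$$\Phi(H)=\Pi H\Pi^T+Q,\qquad \Pi=I-SR^{-T}Y^T,\qquad Q=SR^{-T}DR^{-1}S^T.\tag{2.2}$$

Here $\Pi$ is the product of the matrices $P_i$, with the newest on the left. From $\Pi S=-SC^T$ we get

$$\Pi^iS=S(-C^T)^i,\qquad \Pi^p=I-S\sum_{i=0}^{p-1}(-C^T)^iR^{-T}Y^T,\tag{2.3}$$

and $p$ sweeps applied to $\zeta I$, $\zeta>0$, give

$$\Phi^p(\zeta I)=\sum_{i=0}^{p-1}\Pi^iQ(\Pi^i)^T+\zeta\,\Pi^p(\Pi^p)^T.\tag{2.4}$$

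If $\varrho(C)<1$, these expressions have limits as $p\to\infty$, which we denote by $p=\infty$. The matrix $\Phi^\infty(\zeta I)$ is the repeated BNS update of [12, Theorem 3.1], and it is a fixed point of $\Phi$. The matrix (2.4) is positive definite also for $p=\infty$, because $w^TQw=0$ implies $S^Tw=0$ and thus $(\Pi^p)^Tw=w$.

**Algorithm 2.1**

*Data:* A memory $m\ge2$ and a starting point $x_0$.

*Step 0: Initiation.* Set $H_0=I$ and $k=0$.

*Step 1: Line search.* If $g_k=0$, stop. Otherwise set $x_{k+1}=x_k-t_kH_kg_k$ and $k:=k+1$.

*Step 2: Number of sweeps.* Form $\Phi_k,\Pi_k,C_k$ from the last $\min(k,m)$ pairs. If $k<m$, set $p_k=1$. Otherwise choose $p_k\in\{1,2,\dots,\infty\}$, where $p_k=\infty$ is permitted only if $\varrho(C_k)<1$.

*Step 3: Update.* Set $H_k=\Phi_k^{p_k}(\zeta_kI)$ with $\zeta_k=b_{k-1}/|y_{k-1}|^2$ and go to Step 1.

We call a window *triangular* if $A=R$. The next two lemmas are forms of the classical hereditary property of the BFGS update, cf. [12, Section 4].

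**Lemma 2.1.** *Let a window be triangular and let $H=\Phi(\tilde H)$ with $\tilde H$ symmetric. Then $\Pi$ is the projector with kernel $\operatorname{span}S$ and range $(\operatorname{span}Y)^\perp$, and $HY=SR^{-T}D$. If $A$ is diagonal, then $HY=S$ and the matrices $P_i$ commute.*

**Proof.** We have $\Pi=I-S(Y^TS)^{-1}Y^T$, thus $\Pi^TY=0$ and $HY=QY=SR^{-T}D$. For $A$ diagonal we have $R=D$ and $P_iP_j=P_i+P_j-I$, $i\ne j$. □

A sweep through a window ends with a sweep through any final segment of it. Hence Lemma 2.1 applies to $H_k$ and every triangular final segment of its window.

**Lemma 2.2.** *Let $0\le l<m$ and $s_i=-t_iH_ig_i$, where each $H_i$, $i\ge1$, is the image of a symmetric matrix under $\Phi_i$. Suppose that each $g_i$ is orthogonal to the $\min(i,l)$ preceding steps. Then $s_i^Ty_j=0$ for $0<j-i<l$ and for $0<i-j\le l$. In particular, any $l+1$ consecutive pairs form a triangular window.*

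**Proof.** For $0<j-i<l$, both $g_j$ and $g_{j+1}$ are orthogonal to $s_i$. We prove the second relation by induction on $i$. The $\min(i,l)$ pairs preceding $s_i$ have a diagonal matrix $A$. For each of them Lemma 2.1 gives $s_i^Ty_j=-t_ig_i^TH_iy_j=-t_ig_i^Ts_j=0$. □

## 3 The limit update for steps in a hyperplane

In Sections 3 and 4 we take $N=m$. For a window of $m$ pairs, the matrices $SR^{-T}Y^T$ and $R^{-T}Y^TS$ then have the same eigenvalues, and so

$$\varrho(\Pi)=\varrho(C),\qquad \det(I-\Pi)=\det S\,\det Y/\det D.\tag{3.1}$$

We call such a window *flat* if its steps span a hyperplane $\mathcal P$, the matrix $Y$ is nonsingular and $\varrho(\Pi|_{\mathcal P})<1$. A flat window has $\varrho(C)=1$. Nevertheless, the limit update extends smoothly to it.

**Lemma 3.1.** *Consider a flat window with $\mathcal P=\nu^\perp$. In a neighbourhood of it there is a smooth symmetric matrix function $H=H(S,Y)$ such that $H=\Phi(H)$ and the following holds.*

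*(a) If $\det S\det Y>0$, then $\varrho(C)<1$ and $H=\Phi^\infty(\zeta I)$ for every $\zeta>0$.*

*(b) If $\det S=0$, then the window is flat and $H$ is positive semidefinite with range $\operatorname{span}S$.*

*(c) If $\det S\det Y$ has a positive derivative at the given window along a smooth curve, then so has $\nu^TH\nu$.*

**Proof.** At the given window $\Pi^T\nu=\nu$. Thus $1$ is a simple eigenvalue of $\Pi$ and the other eigenvalues lie in the open unit disc. In a neighbourhood, $\Pi$ has a smooth simple eigenvalue $\lambda>0$, and the other eigenvalues stay in a smaller disc. Let $v,\ell$ be smooth right and left eigenvectors for $\lambda$, with $\ell^Tv=1$ and with $\ell=\nu$ at the given window. By (3.1), $1-\lambda$ is the product of $\det S\det Y$ and a positive smooth function.

The equation $\Pi^T\ell=\lambda\ell$ gives $R^{-1}S^T\ell=(1-\lambda)Y^{-1}\ell$, therefore

$$\ell^TQ\ell=(1-\lambda)^2\gamma,\qquad \gamma=|D^{1/2}Y^{-1}\ell|^2>0 .$$

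Consider the operator $\mathcal L(Z)=Z-\Pi Z\Pi^T$ on symmetric matrices. It multiplies $vv^T$ by $1-\lambda^2$ and leaves the complementary subspace $\mathcal Z=\{Z:\ell^TZ\ell=0\}$ invariant. Its eigenvalues on $\mathcal Z$ are the numbers $1-\lambda_i\lambda_j$ for the other pairs of eigenvalues of $\Pi$. In a small neighbourhood it is therefore invertible on $\mathcal Z$. Hence

$$H=\frac{1-\lambda}{1+\lambda}\,\gamma\,vv^T+(\mathcal L|_{\mathcal Z})^{-1}\big(Q-(1-\lambda)^2\gamma\,vv^T\big)$$

is smooth and satisfies $\mathcal L(H)=Q$, i.e. $H=\Phi(H)$.

In case (a) we have $\lambda<1$, thus $\varrho(\Pi)<1$ and

$$\Phi^p(\zeta I)-H=\Pi^p(\zeta I-H)(\Pi^p)^T\to0.\tag{3.2}$$

In case (b) we have $\lambda=1$ and $\operatorname{span}S=\ell^\perp$, so the window is flat. The series $\sum_{i\ge0}\Pi^iQ(\Pi^i)^T$ converges, lies in $\mathcal Z$ and is mapped to $Q$ by $\mathcal L$. It therefore equals $H$, which gives (b).

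Finally, $\ell^TH\ell=\gamma(1-\lambda)/(1+\lambda)$. At the given window this function has the same derivative as $\nu^TH\nu$, since $H\nu=0$ there. This gives (c). □

## 4 Construction of the iterations

Let $m\ge3$, $r=m-2$ and $\eta\in(0,1)$. We prescribe vectors $g_0,g_1,\dots\in\mathbb R^m$ with $|g_0|=1$. We put $y_i=g_{i+1}-g_i$ and $s_i=-H_ig_i$, where $H_i$ is formed as in Algorithm 2.1.

To control the later interpolation, we attach a model Hessian $G_k$ to each iteration. For $k<m$ we set $G_k=I$. For $k\ge m$, the last $r$ pairs will form a triangular window $(S,Y)$, and $G_k$ is the symmetric matrix defined by

$$G_kS=YD^{-1}R^T,\qquad w^TG_kw=|w|^2\quad\text{whenever } S^Tw=0.\tag{4.1}$$

This matrix exists and is unique, because $S$ has full column rank and $S^TYD^{-1}R^T=RD^{-1}R^T$ is symmetric. It depends continuously on the pairs and does not change when they are rescaled. By Lemma 2.1,

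$$G_kH_kq=q\quad\text{for } q\in\operatorname{span}(y_{k-r},\dots,y_{k-1}).\tag{4.2}$$

We measure the defect of the $k$-th step by

$$\omega_k=\frac{|y_k-G_ks_k|}{|s_k|}+\|G_{k+1}-G_k\|+\frac{|g_{k+1}^Ts_k|}{b_k}.$$

A sequence $g_0,\dots,g_k$, together with its numbers $p_i$, is *admissible* if:

- **(A1)** $b_i>0$ for $i<k$, and $\varrho(C_i)<1$ for $m\le i\le k$;
- **(A2)** $g_i$ is orthogonal to the $\min(i,r-1)$ preceding steps, for $i\le k$;
- **(A3)** $\omega_i<\eta\,2^{-i}|s_i|^{\max(i-m,0)}$ for $i<k$;
- **(A4)** $0<|s_i|<|s_{i-1}|/8$ for $1\le i\le k$, and $|s_i|<|g_i|/4$ for $m\le i\le k$.

By (A2) and Lemma 2.2, any $r$ consecutive pairs form a triangular window, as required in (4.1). The other conditions are strict inequalities, so they survive small perturbations which respect (A2).

A *trial value* will mean a provisional choice of the next gradient. An admissible sequence with $k\ge m-1$ is *extendable* if there is a vector $\nu\neq0$ such that:

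- **(B1)** the steps $s_{k-m+1},\dots,s_k$ are orthogonal to $\nu$, and the last $m-1$ of them are linearly independent;
- **(B2)** for the trial value $g_{k+1}=\nu$, the last $m$ pairs form a flat window and (A3) holds for $i=k$;
- **(B3)** there is a smooth curve $g_k(\delta)$ satisfying (A2), with $g_k(0)=g_k$, along which $\det[s_{k-m+1},\dots,s_k]$ has a nonzero derivative at $\delta=0$.

In (B3) the earlier gradients are fixed, so the only step which varies is $s_k$.

### 4.1 The initial iterations

**Lemma 4.1.** *There is an extendable sequence with $k=m-1$.*

**Proof.** Let $e$ be a unit vector, $\mathcal P=e^\perp$ and $h>0$ small. For $i=0,\dots,m-1$ choose $g_i\in\mathcal P$ of length $h^i$, orthogonal to the $\min(i,m-2)$ preceding steps. All steps then lie in $\mathcal P$. Take $\nu=h^me$ as the trial value of $g_m$.

By induction, $H_i=I+O(h)$ for $i\le m-1$, and both $s_i$ and $y_i$ equal $-g_i+O(h^{i+1})$. Thus any $m-1$ consecutive normalized steps are orthonormal up to $O(h)$. It follows that $G_m=I+O(h)$, that $\omega_i=O(h)$ for $i\le m-1$, and that $\Pi_m|_{\mathcal P}=O(h)$. Further, $y_0,\dots,y_{m-2}$ span $\mathcal P$ and $y_{m-1}\notin\mathcal P$. For small $h$ we obtain (A1)–(A4), (B1) and (B2).

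For (B3) take $g_{m-1}(\delta)=g_{m-1}+\delta e$. Then $\Pi_{m-1}^Te=e$ and $\Pi_{m-1}e=e-\delta s_{m-2}/b_{m-2}$. Since $s_{m-2}^Tg_{m-1}(\delta)=0$, relation (2.2) gives

$$e^Ts_{m-1}=-\zeta_{m-1}(\Pi_{m-1}e)^Tg_{m-1}(\delta)=-\zeta_{m-1}\delta .$$

The steps $s_0,\dots,s_{m-2}$ span $\mathcal P$, and (B3) follows. □

### 4.2 A step inside the hyperplane

The next lemma describes an auxiliary step, computed with the singular matrix of Lemma 3.1(b).

**Lemma 4.2.** *Let $j\ge m-1$, and let the steps up to $s_j$ satisfy the assumptions of Lemma 2.2 with $l=r-1$. Suppose that for the trial value $g_{j+1}=\nu$ the last $m$ pairs form a flat window with hyperplane $\nu^\perp$, and that (A3) holds for $i=j$. For this trial value put*

$$V=\operatorname{span}(s_{j-r+1},\dots,s_j),\qquad W=\operatorname{span}(y_{j-r+1},\dots,y_j),\qquad q=y_{j-r+1}.$$

*Then these $r$ pairs have a diagonal matrix $A$. Now set $g_{j+1}=\nu-\alpha q$ and $s_{j+1}=-Hg_{j+1}$, with $H$ from Lemma 3.1. For all small $\alpha>0$:*

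*(a) the window remains flat, $y_{j-r+1},\dots,y_j$ still span $W$, (A3) holds for $i=j$, and (A2), (A4) hold for $i=j+1$;*

*(b) the steps $s_{j-r+2},\dots,s_{j+1}$ span $V$, and $s_{j+1}/\alpha\to s_{j-r+1}$ as $\alpha\to0$;*

*(c) the trial value $g_{j+2}=\nu$ gives $y_{j+1}=\alpha q$, $b_{j+1}>0$ and $\omega_{j+1}=0$;*

*(d) if $\mu\ne0$ is orthogonal to $V$ and $\nu$, and $\xi\mu$ is added to $g_{j+1}$, then $\mu^Ts_{j+1}$ has a nonzero derivative at $\xi=0$.*

**Proof.** For $r>1$, Lemma 2.2 leaves only one off-diagonal entry, $s_{j-r+1}^T(\nu-g_j)$, and it vanishes by (A2). Thus $A$ is diagonal. In particular, $q$ is orthogonal to the last $r-1$ steps, which gives (A2) for $i=j+1$, and $Hq=s_{j-r+1}$ for $\alpha=0$.

The parameter $\alpha$ changes the window only by adding $-\alpha q\in W$ to $y_j$. For small $\alpha$, Lemma 3.1(b) gives $H\nu=0$, and Lemma 2.1 gives $s_{j+1}=\alpha Hq\in V$. Assertions (a) and (b) follow by continuity.

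In (c) we have $b_{j+1}=\alpha^2q^THq>0$ and $g_{j+2}^Ts_{j+1}=0$. Moreover, $Hy_i=s_i$ for $j-r+2\le i\le j+1$. For $i\le j$ this follows from Lemmas 2.1 and 2.2. By (4.2), these $r$ pairs satisfy $y_i=G_{j+1}s_i$. Their matrix $A$ is thus symmetric and triangular, hence diagonal. Since their steps span $V$, (4.1) gives $G_{j+2}=G_{j+1}$, and so $\omega_{j+1}=0$.

In (d) we still have $H\nu=0$, and $\mu^THy_i=0$ for $j-r+1\le i\le j$ by Lemma 2.1. For $r>1$ this gives $\mu^Ts_{j+1}=-\xi\,\mu^TH\mu$. For $r=1$ we have $g_{j+1}=\nu+(\xi\mu-\alpha y_j)/(1-\alpha)$, and the same expression is divided by $1-\alpha$. In both cases $\mu^TH\mu>0$ by Lemma 3.1(b). □

### 4.3 Passage to the next hyperplane

We now make two auxiliary steps. They lie in the subspace $V$ of codimension two, and hence also in slightly tilted hyperplanes. A perturbation turns them into true steps of the method while keeping them exactly in one tilted hyperplane.

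**Lemma 4.3.** *If $g_0,\dots,g_k$ is extendable, then there is an extendable sequence with last index $k+2$ and with the same $g_0,\dots,g_{k-1}$ and $p_1,\dots,p_k$. We may require either $p_{k+1}=p_{k+2}=\infty$, or that both numbers are finite.*

**Proof.** To shorten the notation we shift the indices so that $k=m$. Conditions (A1)–(A4) and the definition of $G_i$ keep their original meaning. Replace $g_m$ by the curve $g_m(\delta)$ from (B3), and denote

$$\mathcal P=\nu^\perp,\qquad \Delta_1=\det[s_1,\dots,s_m],\qquad \Delta_2=\det[s_2,\dots,s_{m+1}].$$

After replacing $\delta$ by $-\delta$ if necessary, we have

$$\partial_\delta\Delta_1\cdot\det[y_1,\dots,y_m]>0\tag{4.3}$$

at $\delta=0$ for the trial value $g_{m+1}=\nu$. We will fix small parameters $\alpha,\psi,\beta,\tau,\delta$, in this order.

*(i) The first new gradient.* Apply Lemma 4.2 at $\delta=0$ with $j=m$. It gives spaces $V,W_1$ and a vector $q_1$. Let $\mu$ be a unit vector orthogonal to $V$ and $\nu$. The pairs $3,\dots,m$ have a nonsingular matrix $A$, so

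$$\mathbb R^m=W_1\oplus V^\perp=W_1\oplus\mathbb R\nu\oplus\mathbb R\mu.\tag{4.4}$$

Define $g_{m+1}$ as the orthogonal projection of $\nu-\alpha q_1+\xi_1\mu$ onto the orthogonal complement of the $r-1$ preceding steps. For $\delta=0$ the projection has no effect. Take $H_{m+1}$ from Lemma 3.1 and put $s_{m+1}=-H_{m+1}g_{m+1}$. These quantities are smooth in $(\alpha,\delta,\xi_1)$ near zero.

We can write $\Delta_2=n(\delta)^Ts_{m+1}$ with a smooth vector $n(\delta)$, where $n(0)=c\nu$ and $c\ne0$ by (B1). At $\alpha=\delta=\xi_1=0$ we have $H_{m+1}\nu=0$, therefore

$$\partial_\delta\Delta_2=-c\,\nu^T(\partial_\delta H_{m+1})\nu\ne0\tag{4.5}$$

by (4.3) and Lemma 3.1(c).

Next let $\delta=\xi_1=0$, and consider the window $2,\dots,m+1$ with the trial value $g_{m+2}=\nu$. As $\alpha\to0$, Lemma 4.2 shows that $P_{m+1}$ has the same limit as $P_3$, and that the limits of $P_3,\dots,P_m$ commute. Thus the matrix $\Pi$ of this window tends to $P_m(P_{m-1}\cdots P_2)$, formed with $y_m=\nu-g_m$.

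Equip $\mathcal P$ with the inner product $w_1^TH_m^{-1}w_2$. By Lemma 2.1, $P_{m-1}\cdots P_2$ is then the orthogonal projector with kernel $\operatorname{span}(s_2,\dots,s_{m-1})$. Since $y_m=\nu+H_m^{-1}s_m$, the restriction $P_m|_{\mathcal P}$ is the orthogonal projector with kernel $\mathbb Rs_m$. The two kernels span $\mathcal P$ by (B1), so the product has norm less than one on $\mathcal P$.

We fix $\alpha>0$ so small that, at $\delta=\xi_1=0$, Lemma 4.2 applies, (4.3) persists, $\partial_\delta\Delta_2\neq0$, and the window $2,\dots,m+1$ satisfies $\varrho(\Pi|_{\mathcal P})<1$.

*(ii) The second new gradient.* Keep $\delta=\xi_1=0$ and change the trial value of $g_{m+2}$ to $\tilde\nu=(1+\psi)\nu$. This does not affect $\Pi|_{\mathcal P}$. We now have $y_{m+1}=\alpha q_1+\psi\nu$ with $q_1\in\operatorname{span}(y_3,\dots,y_m)$, thus

$$\det[y_2,\dots,y_{m+1}]=\psi\det[y_2,\dots,y_m,\nu].$$

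The last determinant is nonzero. Otherwise some nonzero vector of $\mathcal P$ would be orthogonal to $y_2,\dots,y_{m+1}$, and hence fixed by $\Pi$. By Lemma 4.2(c), we can fix a small $\psi\ne0$ such that (A3) holds for $i=m+1$ and

$$\partial_\delta\Delta_2\cdot\det[y_2,\dots,y_{m+1}]>0.\tag{4.6}$$

The window $2,\dots,m+1$ is now flat. Lemma 4.2 with $j=m+1$ and $\tilde\nu$ gives the same space $V$, a space $W_2$ and a vector $q_2$. The space $W_2$ has dimension $r$, lies in $W_1\oplus\mathbb R\nu$, meets $V^\perp$ only in zero and contains $\alpha q_1+\psi\nu$. Therefore

$$W_1+W_2=W_1\oplus\mathbb R\nu=W_2\oplus\mathbb R\nu.\tag{4.7}$$

Define $g_{m+2}$ as the orthogonal projection of $\tilde\nu-\beta q_2+\xi_2\mu$ onto the orthogonal complement of the $r-1$ preceding steps. Take $H_{m+2}$ from Lemma 3.1 and put $s_{m+2}=-H_{m+2}g_{m+2}$. All data are smooth in $(\beta,\delta,\xi)$ near zero, where $\xi=(\xi_1,\xi_2)$, and they satisfy (A2). By Lemma 3.1(b),

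$$s_1,\dots,s_{m+2}\in\mathcal P\quad\text{whenever }\delta=0.\tag{4.8}$$

We refer to $\delta=0$, $\xi=0$ as the *origin*.

*(iii) Two auxiliary functions.* Write $g=g_{m+2}$, $s=s_{m+2}$, $b=-g^Ts$ and $E=P_{m+1}\cdots P_4$. By Lemma 2.1, $E$ is a projector with kernel $\operatorname{span}(s_4,\dots,s_{m+1})$. Put

$$\Lambda_1=-g^TEs,\qquad \Lambda_2=\Lambda_1+\big(b\,y_3+(y_3^Ts)\,g\big)^TEs_3/b_3 .$$

Both functions are sums of terms $a^TEw=(E^Ta)^T(Ew)$ with $w\in\{s,s_3\}$.

At the origin we have $w\in V$, so $Ew=0$. There also $a\in W_2\oplus\mathbb R\nu$ by (4.7), while $E^TW_2=\{0\}$ and $E^T\nu=\nu$. Hence $E^Ta$ is a multiple of $\nu$, and the derivative of the term at the origin is a multiple of the derivative of $\nu^TEw$. By (4.8), $\nu^TEw=0$ whenever $\delta=0$. Consequently

$$\Lambda_i=0,\qquad\partial_\xi\Lambda_i=0\qquad\text{at the origin},\quad i=1,2.\tag{4.9}$$

If moreover $\beta=0$, then $g=\tilde\nu$, $s=0$ and $b=0$ at the origin. This gives

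$$\partial_\delta\Lambda_1=\partial_\delta\Lambda_2=-\tilde\nu^T\partial_\delta s=\tilde\nu^T(\partial_\delta H_{m+2})\tilde\nu>0$$

by (4.6) and Lemma 3.1(c). We fix $\beta>0$ so small that, at the origin, Lemma 4.2 applies, (4.6) persists and both derivatives $\partial_\delta\Lambda_i$ remain positive. Then $b>0$ at the origin.

*(iv) The new hyperplane.* Let $\nu'$ be the orthogonal projection of $\tilde\nu+\tau\mu$ onto the orthogonal complement of $s_3,\dots,s_m$. We take $\nu'$ as the trial value of $g_{m+3}$.

At the origin $y_{m+2}=\beta q_2+\tau\mu$. By Lemma 4.2(c), we can fix $\tau>0$ so small that (A3) holds there for $i=m+2$. By (4.4) and (4.7), the matrix $[y_3,\dots,y_{m+2}]$ is nonsingular there.

Consider the equations

$$F_1:=\nu'^Ts_{m+1}=0,\qquad F_2:=\nu'^Ts_{m+2}=0.\tag{4.10}$$

They hold at the origin, and $F_1$ does not depend on $\xi_2$. By (4.8) and Lemma 4.2(d),

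$$\partial F_i/\partial\xi_i=\tau\,\partial(\mu^Ts_{m+i})/\partial\xi_i\neq0\quad\text{at the origin},\quad i=1,2.$$

The implicit function theorem gives a smooth solution $\xi(\delta)$ with $\xi(0)=0$.

The four functions

$$\Delta_1\det[y_1,\dots,y_m],\qquad\Delta_2\det[y_2,\dots,y_{m+1}],\qquad\Lambda_1,\qquad\Lambda_2$$

vanish at the origin together with their $\xi$-derivatives, by (4.8) and (4.9). Their $\delta$-derivatives are positive there. Thus all four are positive at $(\delta,\xi(\delta))$ for small $\delta>0$. We fix such a $\delta$, so small that also $\Lambda_2<b$ and that the following properties of the origin persist: $b_i>0$, (A3), (A4), $\det[y_3,\dots,y_{m+2}]\ne0$ and $\partial F_i/\partial\xi_i\ne0$.

*(v) Verification.* By Lemma 3.1(a), the two new windows have $\varrho(C)<1$, and $H_{m+1},H_{m+2}$ are their limit updates. Hence the sequence ending with $g_{m+2}$ is admissible.

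By (4.10), the steps $s_3,\dots,s_{m+2}$ lie in $\mathcal P'=(\nu')^\perp$. From $\Lambda_1\neq0$ we get $Es\ne0$, so $s_4,\dots,s_{m+2}$ are linearly independent. This is (B1).

For (B2) it remains to bound the spectral radius of $P_{m+2}EP_3$ on $\mathcal P'$. All three factors leave $\mathcal P'$ invariant. On $\mathcal P'$, the projector $E$ has rank one and $P_{m+2}=I+sg^T/b$. The only eigenvalue which can be nonzero is therefore

$$\operatorname{Tr}\big(EP_3P_{m+2}|_{\mathcal P'}\big)=1-\frac{y_3^TEs_3}{b_3}+\frac{g^TEs}{b}-\frac{(y_3^Ts)(g^TEs_3)}{b_3b}=1-\frac{\Lambda_2}{b}\in(0,1).$$

For (B3) we vary $\xi_2$ alone. The steps $s_3,\dots,s_{m+1}$ stay fixed, and they span $\mathcal P'$ because $\Delta_2\ne0$. Thus $\det[s_3,\dots,s_{m+2}]$ is a nonzero constant multiple of $F_2$, whose derivative is nonzero. This proves the lemma with $p_{m+1}=p_{m+2}=\infty$.

*(vi) Finitely many sweeps.* Keep $\alpha,\psi,\beta,\tau,\delta$ fixed, and compute both new matrices by $p$ sweeps. Since $\varrho(\Pi)<1$ for both windows, the convergence in (3.2) holds together with first derivatives, uniformly near them. The resulting functions $F_1,F_2$ thus converge in $C^1$, near $\xi(\delta)$, to the previous ones.

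For large $p$, system (4.10) therefore has a solution with $\partial F_2/\partial\xi_2\ne0$, and this solution tends to $\xi(\delta)$ as $p\to\infty$. Condition (A2) and the inclusion $s_3,\dots,s_{m+2}\in\mathcal P'$ hold by construction. All other requirements are open conditions, so they hold for large $p$. □

## 5 The counterexample

**Theorem 5.1.** *Let $N\ge m\ge3$ and $\varepsilon\in(0,1)$, and let $\varepsilon_1,\varepsilon_2$ be as in (2.1). There are a point $x_0$ and a function $f\in C^\infty(\mathbb R^N)$, equal to $|x|^2/2$ outside a bounded set and satisfying $\|\nabla^2f(x)-I\|\le\varepsilon$ for all $x$, such that Algorithm 2.1 with all $t_k=1$ and with $p_k=\infty$ for $k\ge m$ has the following properties:*

*(a) $\varrho(C_k)<1$ for all $k\ge m$, so all matrices $H_k$ exist and are positive definite;*

*(b) all steps satisfy the strong Wolfe conditions, and for $m\ge4$ they are exact;*

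*(c) $x_k\to\bar x$, where $\nabla f(\bar x)\ne0$.*

*The same assertion holds, with another function, for a suitable sequence of finite numbers $p_k$.*

**Proof.** Fix $\varphi\in C^\infty(\mathbb R^N)$ with $\varphi(w)=1$ for $|w|\le1/4$ and $\varphi(w)=0$ for $|w|\ge1/2$, and let $\eta$ be small. Apply Lemma 4.1, and then Lemma 4.3 repeatedly, always in the same variant. Each gradient is altered at most once, so we obtain an infinite sequence satisfying (A1)–(A4). We embed $\mathbb R^m$ in $\mathbb R^N$ and extend $G_k$ by an identity block. The matrices $H_k$ acquire a block $\zeta_kI$, which does not affect the steps.

Put $x_0=g_0$, $x_{k+1}=x_k+s_k$, $\sigma_k=|s_k|\le1$ and

$$\pi_k(w)=(y_k-G_ks_k)^Tw+\tfrac12w^T(G_{k+1}-G_k)w,$$

$$f(x)=\tfrac12|x|^2+\sum_{k=0}^\infty\varphi\Big(\frac{x-x_{k+1}}{\sigma_k}\Big)\,\pi_k(x-x_{k+1}).$$

The derivative of order $j$ of the $k$-th term is bounded by $K_j\omega_k\sigma_k^{2-j}$, where $K_j$ depends only on $j$ and $\varphi$. By (A3), these bounds are summable for every $j$. Thus $f\in C^\infty$ and $\|\nabla^2f-I\|\le2K_2\eta$, which is at most $\varepsilon$ for small $\eta$. The sum vanishes outside a bounded set.

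We show that $\nabla f(x_i)=g_i$. By (A4), $|x_i-x_{k+1}|\le\sigma_k/7$ for $k<i$, and $|x_i-x_{k+1}|\ge6\sigma_k/7$ for $k\ge i$. Near $x_i$, the function $f$ therefore coincides with the quadratic function

$$f^{(i)}(x)=\tfrac12|x|^2+\sum_{k<i}\pi_k(x-x_{k+1}),$$

whose Hessian is $G_i$. We have $\nabla f^{(0)}(x_0)=g_0$ and

$$\nabla f^{(i+1)}(x_{i+1})=\nabla f^{(i)}(x_i)+G_is_i+(y_i-G_is_i)=\nabla f^{(i)}(x_i)+y_i .$$

Hence the points $x_k$ are the iterations of Algorithm 2.1 for $f$, and (a) follows from (A1).

By (A3), $|g_{k+1}^Ts_k|\le\eta b_k$, so $-g_k^Ts_k\ge(1-\eta)b_k$. The bound on the Hessian gives

$$b_k\ge(1-2K_2\eta)\sigma_k^2,\qquad f(x_{k+1})-f(x_k)\le g_k^Ts_k+\tfrac12(1+2K_2\eta)\sigma_k^2 .$$

Since $\varepsilon_1<1/2$, the strong Wolfe conditions hold for all $k$ if $\eta$ is small. For $m\ge4$, condition (A2) includes $g_{k+1}^Ts_k=0$. This proves (b).

Finally, (A4) shows that $x_k$ converges to a point $\bar x$ with $|\bar x-x_m|\le8\sigma_m/7<2|g_m|/7$. Since $\|\nabla^2f\|\le2$, we get $|\nabla f(\bar x)|\ge3|g_m|/7>0$. □

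The example applies to every line search which tries $t=1$ first and accepts it when the strong Wolfe conditions hold. For $m=5$ it is also unaffected by the corrections for conjugacy used in [12].

**Corollary 5.1.** *Consider Algorithm 6.1 in [12] with memory five, $N\ge5$ and such a line search. Let its update selection (Step 5) be replaced by the rule that the limit update is used whenever five pairs are stored and $\varrho(C_k)<1$. Then, for some function satisfying Assumption 2.1 and some starting point, it converges to a nonstationary point.*

**Proof.** For the sequence of Theorem 5.1, Lemma 2.2 with $l=2$ gives $s_k^Ty_{k-1}=s_{k-1}^Ty_k=s_k^Ty_{k-2}=0$. The correction by one preceding pair, (4.8) in [12], is therefore zero. The correction by two pairs would leave $b_k$ unchanged, see (4.11) in [12], and Step 2 of that algorithm rejects it. Thus the iterations are those of Theorem 5.1. □

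## 6 Global convergence

We now show that the bounds on $m$ in Theorem 5.1 cannot be lowered. In cases (a) and (b) below we do not bound the condition numbers of $H_k$. We show instead that stagnation would force a certain quantity both to tend to zero and to increase. Case (c) is a simple variant of the known results in [8, 12], included for comparison.

**Theorem 6.1.** *Let $f$ satisfy Assumption 2.1, and let one of the following conditions hold:*

*(a) $m=2$ and the stepsizes satisfy (2.1);*

*(b) $m\in\{2,3\}$ and the stepsizes are exact;*

*(c) the stepsizes satisfy (2.1) or are exact, and there are $\bar p<\infty$ and $\rho<1$ such that, for every $k$, either $p_k\le\bar p$ or $\varrho(C_k)\le\rho$.*

*Then Algorithm 2.1 either terminates with $g_k=0$ or gives $g_k\to0$.*

**Proof.** Suppose not. The values $f(x_k)$ decrease and $f$ is uniformly convex, so $|g_k|$ is bounded and bounded away from zero. Let $\theta_k$ be the angle between $s_k$ and $-g_k$. Zoutendijk's theorem [10, Theorem 3.2] gives $\sum|g_k|^2\cos^2\theta_k<\infty$ for Wolfe steps. The same holds for exact steps, which decrease $f$ by at least $|g_k|^2\cos^2\theta_k/(2\overline G)$. Hence $\cos\theta_k\to0$. From $\underline G|s_k|^2/2\le-g_k^Ts_k$ we get $s_k\to0$, and so $g_{k+1}-g_k\to0$.

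From now on, each pair is divided by $\sqrt{b_i}$. This preserves $H_k$ and $\varrho(C_k)$. We then have $b_i=1$, $|s_i|^2\le1/\underline G$, $|y_i|^2\le\overline G$ and $1/\overline G\le\zeta_k\le1/\underline G$. The matrices $R$, $R^{-1}$ and $C$ of all windows of at most $m$ pairs are bounded, and

$$\max_{k-m\le i\le k}|s_i^Tg_k|\to0.\tag{6.1}$$

By $K$ we denote various positive constants independent of $k$. Put $T_k=\Pi_k^{p_k}$. By (2.4),

$$g_k^TH_kg_k\ge\zeta_k|T_k^Tg_k|^2.\tag{6.2}$$

Since $\cos\theta_k\to0$, we obtain the following fact.

$(*)$ There is no subsequence on which $H_k$ is bounded and $T_k^Tg_k-g_k\to0$.

In case (c), the sums $\sum_{i<p_k}\|C_k^i\|$ are bounded, because the powers of bounded matrices of order $m$ with spectral radius at most $\rho$ decay at a uniform geometric rate. Then (2.3), (2.4) and (6.1) contradict $(*)$.

In cases (a) and (b), any $m-1$ consecutive pairs form a triangular window by Lemma 2.2. Let $k\ge m$ and $j=k-m$. Let $E_k,Q'_k$ be the matrices $\Pi,Q$ of the pairs $j+1,\dots,k-1$, and put

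$$u_k=E_ks_j,\qquad c_k=1-y_j^Tu_k,\qquad z_k=|u_k^Tg_k|,\qquad\chi_k=\sum_{i=0}^{p_k-1}|c_k|^i .$$

By (6.1), $z_k\to0$. We omit the index $k$ where possible.

We have $\Pi=E-uy_j^T$ and $Q=Q'+uu^T$. Lemma 2.1 gives $E^2=E$ and $EQ'=0$, thus $\Pi u=cu$ and $\Pi Q'\Pi^T=(y_j^TQ'y_j)uu^T$. By induction on $p$ and by (2.4),

$$T=E-uv^T,\qquad v=c^{p-1}y_j+\sum_{i=0}^{p-2}c^i\,E^Ty_j,\tag{6.3}$$

$$H=Q'+Z,\qquad Z=\kappa uu^T+\zeta TT^T,\qquad\kappa=\sum_{i=0}^{p-1}c^{2i}+y_j^TQ'y_j\sum_{i=0}^{p-2}c^{2i}.\tag{6.4}$$

If $p=\infty$, then $A=(I+C)R$ is nonsingular, so $u\ne0$. Further, $c^iu=\Pi^iu\to0$ by (2.3). Thus $|c|<1$, and these formulas hold in the limit.

We will use the relations

$$|v|\le K\chi,\qquad\kappa\ge\chi/2,\qquad y_i^TZ=0\ \ (j<i<k),\qquad T^Tg=g-(u^Tg)v+o(1).\tag{6.5}$$

The second is clear for $|c|\ge1$. For $|c|<1$ it follows from $\sum_{i<p}c^{2i}=\chi(1+|c|^p)/(1+|c|)$. The third follows from $EZ=Z$, and the other two from (6.1) and (6.3).

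*(i)* If $|c_k|\le1/2$ on a subsequence, then $v$ and $H$ are bounded there, and (6.5) contradicts $(*)$. Thus $|c_k|>1/2$ for large $k$.

*(ii)* Write the normalized step as $s_k=-\tau_kH_kg_k$ with $\tau_k>0$, and let $a_k=y_{j+1}^Ts_k$. Since $y_{j+1}^TP_i=y_{j+1}^T$ for $j+1<i<k$, we have

$$c_{k+1}=a_k\,y_k^TP_{k-1}\cdots P_{j+2}\,s_{j+1},$$

where the product of projectors is empty for $m=2$. By (i), $|a_k|\ge1/K$ for large $k$. On the other hand, $a_k=-\tau_ky_{j+1}^TQ'_kg_k$ by (6.5), and $Q'_kg_k\to0$ by (6.1). Therefore $\tau_k\to\infty$ and $H_kg_k\to0$.

*(iii)* Now (6.2) gives $T^Tg\to0$. Hence $z|v|\ge1/K$ for large $k$ by (6.5), and $|c|^pz=|u^TT^Tg|\to0$. If $c<-1/2$ on a subsequence, then (6.3) gives $|v|\le K(1+|c|^p)$ there. This implies $z|v|\to0$, which is impossible. So $c>1/2$ for large $k$.

From $|v|\le K\chi$ we get $\chi z\ge1/K$. Moreover, $\chi\le1/(1-c)$ if $c<1$. For large $k$ it follows that

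$$z_k>0,\qquad1-c_k\le Kz_k,\qquad g_k^TZ_kg_k\ge\chi_kz_k^2/2\ge z_k/K.\tag{6.6}$$

*(iv)* Let $w=-\tau_kZ_kg_k$. By (6.5), this vector is orthogonal to $y_{j+1},\dots,y_{k-1}$. The vector $s_k-w=-\tau_kQ'_kg_k$ is a combination of $s_{j+1},\dots,s_{k-1}$, and multiplication by $y_{j+1}^T$ shows that the coefficient of $s_{j+1}$ is $a_k$. Applying $E_{k+1}$, which annihilates $s_{j+2},\dots,s_k$, we obtain

$$a_ku_{k+1}+w-(y_k^Tw)s_k=0 .$$

Multiplying this identity by $y_{j+1}^T$ and dividing by $a_k$ gives $y_k^Tw=1-c_{k+1}$. Next we multiply it by $g_k^T$. Since $u_{k+1}^Ty_k=0$, we have $u_{k+1}^Tg_k=u_{k+1}^Tg_{k+1}$, and thus

$$\tau_k\,g_k^TZ_kg_k=a_k\,u_{k+1}^Tg_{k+1}+(1-c_{k+1})\,|s_k^Tg_k|\le Kz_{k+1}$$

by (6.6). Using (6.6) once more, we get $z_{k+1}\ge\tau_kz_k/K\ge2z_k>0$ for all large $k$. This contradicts $z_k\to0$. □

## 7 Conclusions

Among memories $m\ge2$, the condition $\varrho(C)<1$ alone guarantees global convergence of the infinitely many times repeated BNS method, under Assumption 2.1 and in all dimensions, exactly when $m=2$ for Wolfe line searches and $m\le3$ for exact line searches. For larger $m$ an additional safeguard is necessary, even for $C^\infty$ functions with condition number arbitrarily close to one. A uniform bound $\varrho(C)\le\rho<1$ is sufficient.

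The counterexamples assume exact arithmetic and a specially chosen starting point. We make no claim about how often such behaviour occurs in computation.
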